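# Measurable solutions in vector optimization. The role of the number of objectives

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether every feasible point that is dominated by an efficient solution can be replaced by such a solution in a universally measurable way. The problems have Borel data on Polish spaces and $q$ real objectives, ordered by a closed convex pointed cone with nonempty interior. No compactness or semicontinuity is assumed.

Under the domination property the answer is always yes, also for parametrized families. Without it, the answer is yes for families if $q\le2$ and for a single problem if $q\le3$. If a single problem has a solution in the sense of Heyde and Löhne, $q=4$ is also admissible, provided that every shadow boundary of the cone contains only countably many extreme rays. In all other cases the corresponding statement is independent of ZFC. For the natural ordering cone, independence already occurs for solvable linear programs in $\ell_1$ with five objectives, and for families of such programs with three.

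## 1 Introduction

The efficient set of a vector optimization problem should represent the whole problem. Heyde and Löhne [6] compare two ways of making this precise. The *domination property* requires that every feasible point is dominated by an efficient one. Their *solution concept* only requires that the infimum in the lattice of self-infimal sets is attained on efficient points. This weaker concept has become the basis of the complete lattice approach to set optimization [5]. In [6, Example 4.5] the two requirements differ merely by a missing end point.

We study how far apart they are when the passage from a feasible point to a better, efficient one must be measurable. This is needed as soon as the decision or the data are random. For one objective there is no difficulty. By the theorem of Brown and Purves [2] (see also [1, Proposition 7.50]), a Borel family of scalar problems has a universally measurable selection of minimizers on the set where the infimum is attained, without any compactness assumption. For several objectives, compactness and continuity allow a reduction to this result by scalarization. In general that reduction fails, and the efficient set is only coanalytic, so the usual selection theorems do not apply to it. We know of no vectorial version of the theorem in its full generality.

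The table shows when we prove that such a measurable rule exists.

| | no assumption | a solution exists | domination property |
|---|---|---|---|
| family of problems | $q\le2$ | $q\le2$ | always |
| single problem | $q\le3$ | tame ordering cone | always |

Tameness is the condition on shadow boundaries mentioned in the abstract, together with $q\le4$. The cone $\mathbb R^4_+$ is tame, and the Lorentz cone in $\mathbb R^4$ is not. Thus, for a single problem with the natural order, attainment of the infimum is worth exactly one additional objective. The table is sharp for every cone: outside the indicated ranges the statement is false in Gödel's constructible universe, and true under Martin's axiom with the negation of the continuum hypothesis.

Such dependence on set theory is known for value functions of unbounded gambling problems [9] and of parametrized games [11]. Additional axioms are used to obtain measurable strategies in robust optimization [3]. Here the phenomenon arises in static minimization, and its onset is governed by the geometry of the ordering cone.

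Section 2 fixes the setting. Families are treated in Section 3 with the domination property and in Section 4 without it. Sections 5 and 6 contain the positive and the negative results for a single problem. Section 7 realizes two of the counterexamples by linear programs.

## 2 Borel problems

Throughout, $C\subseteq\mathbb R^q$ is a closed convex pointed cone with nonempty interior, and $y\le z$ means $z-y\in C$. For $f:X\to\mathbb R^q$ and $\emptyset\ne A\subseteq X$, consider the problem

$$\text{minimize } f \text{ with respect to } \le \text{ over } A. \tag{1}$$

We write $\operatorname{Min}B$ for the set of minimal points of $B\subseteq\mathbb R^q$, and $\operatorname{Cl}_+B=\operatorname{cl}(B+C)$. The efficient set is $\operatorname{Eff}(f,A)=\{x\in A\mid f(x)\in\operatorname{Min}f[A]\}$.

The following form of the solution concepts results from [6, Proposition 2.6, Theorems 3.1, 3.2 and 7.2]. A set $\hat X\subseteq\operatorname{Eff}(f,A)$ is a *mild solution* if $f[A]\subseteq\operatorname{Cl}_+f[\hat X]$. It is a *solution* if, in addition, $f[\hat X]=\operatorname{Min}f[A]$. Either kind exists if and only if $B=f[A]$ satisfies

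$$B\subseteq\operatorname{Cl}_+\operatorname{Min}B.$$

In this case we call (1), and also $B$, *solvable*. The *domination property* means $B\subseteq\operatorname{Min}B+C$. Compact sets have it [6, Proposition 5.15].

**Definition 2.1.** A *Borel family* consists of Polish spaces $T,X$, a Borel map $f:T\times X\to\mathbb R^q$ and a Borel set $A\subseteq T\times X$ with nonempty sections $A_t$. Its members are the problems of minimizing $f_t=f(t,\cdot)$ over $A_t$. Its *image* is $B=\{(t,f(t,x))\mid(t,x)\in A\}$. If $T$ is a singleton, we omit $t$ and speak of a *Borel problem*.

The image is analytic. Conversely, an analytic set $B\subseteq T\times\mathbb R^q$ is the projection of a closed subset of $T\times\mathbb R^q\times\mathbb N^{\mathbb N}$. If its sections are nonempty, it is therefore the image of a family with closed $A$ and continuous $f$. In examples it suffices to specify $B$.

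*Measurable* always means universally measurable. Analytic sets are measurable [8, 21.10]. Measurable maps are closed under composition and pull measurable sets back to measurable sets [1, Section 7.7].

**Definition 2.2.** For a Borel family let

$$D=\{(t,x)\in A\mid f(t,x)\in\operatorname{Min}B_t+C\}.$$

The family has a *measurable improvement* if $D$ is measurable and there is a measurable map $\pi:D\to X$ with

$$\pi(t,x)\in\operatorname{Eff}(f_t,A_t),\qquad f(t,\pi(t,x))\le f(t,x).$$

A *measurable mild solution* is a sequence of measurable maps $x_n:T\to X$ such that, for every $t$, the set $\{x_n(t)\mid n\in\mathbb N\}$ is a mild solution of the member with index $t$.

We need three classical results [8, 18.1, 18.10, 36.14].

**Theorem 2.3.** *Let $Z,Y$ be nonempty Polish spaces and $H\subseteq Z\times Y$.*

*(i) (Jankov, von Neumann) If $H$ is analytic, there are measurable maps $s_n:Z\to Y$ such that $\{s_n(z)\mid n\in\mathbb N\}$ is a dense subset of $H_z$ whenever $H_z\neq\emptyset$.*

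*(ii) (Lusin, Novikov) If $H$ is Borel with countable sections, it is a countable union of graphs of Borel maps defined on Borel subsets of $Z$.*

*(iii) (Kondô) If $H$ is coanalytic, it contains a coanalytic graph of a map defined on $\{z\mid H_z\ne\emptyset\}$.*

The sequence in (i) is obtained by applying the usual statement to $H\cap(Z\times U)$, where $U$ runs through a countable base of $Y$. By (i), a measurable choice of values in $B_t$ can be *lifted* to a measurable choice of feasible points with these values.

Projections of coanalytic sets are called $\mathbf\Sigma^1_2$. A set is $\mathbf\Delta^1_2$ if both it and its complement are $\mathbf\Sigma^1_2$. Consider the following statements.

- **(MΣ)** Every $\mathbf\Sigma^1_2$ subset of a Polish space is measurable.
- **(MΔ)** Every $\mathbf\Delta^1_2$ subset of a Polish space is measurable.

Both fail in the constructible universe, and both follow from Martin's axiom together with $2^{\aleph_0}>\aleph_1$; see [10] and [7, Chapters 25, 26]. So they are independent of ZFC, provided ZFC is consistent. By Borel isomorphism it suffices to test subsets of the Cantor space $\Omega=\{0,1\}^{\mathbb N}$. Every $\mathbf\Sigma^1_2$ set $E\subseteq\Omega$ has the form

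$$E=\{t\mid Q_t\ne\emptyset\},\qquad Q\subseteq\Omega\times\Omega\text{ coanalytic}. \tag{2}$$

**Proposition 2.4.** *Under (MΣ), every Borel family has a measurable improvement.*

*Proof.* The triples $(t,x,\bar x)$ with $x\in A_t$, $\bar x\in\operatorname{Eff}(f_t,A_t)$ and $f(t,\bar x)\le f(t,x)$ form a coanalytic set. Kondô's theorem gives a map $\pi$ on $D$. Its domain and its preimages of Borel sets are $\mathbf\Sigma^1_2$. □

## 3 A vectorial Brown–Purves theorem

Even under the domination property, weighted sums need not produce efficient points.

**Example 3.1.** Let $C=\mathbb R^2_+$ and $B=\{(s,-s^2)\mid 0<s<1\}\cup\{(1,0)\}$. All points of the arc are minimal and lie below $(1,0)$. No nonzero nonnegative linear functional attains its minimum on $B$.

Instead of scalarizing, we descend through the faces of $C$. For $c\in C$ let $F(c)$ be the smallest face containing $c$. Recall that $c\in\operatorname{ri}F(c)$, that $F(c+c')\supseteq F(c)\cup F(c')$, and that $C\cap\operatorname{span}F=F$ for every face $F$. Nested faces of equal dimension coincide [12, Section 18]. For $k\ge1$ put

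$$C_k=\{c\in C\mid\dim F(c)\ge k\}.$$

This is the set of sums $d_0+d_1+\dots+d_k$ of elements of $C$ with $d_1,\dots,d_k$ linearly independent. Hence it is σ-compact. We have $C_1=C\setminus\{0\}$ and $C_{q+1}=\emptyset$.

**Theorem 3.2.** *A Borel family whose members have the domination property has a measurable improvement and a measurable mild solution.*

*Proof.* Say that $y\in B_t$ has *rank at most $k$* if $B_t\cap(y-C_{k+1})=\emptyset$. Every point has rank at most $q$, and rank at most $0$ means minimality. Let $y$ have rank at most $k\ge1$. We construct a point below $y$ of rank at most $k-1$. If $B_t\cap(y-C_k)=\emptyset$, we keep $y$. Otherwise we choose successively

1. a point $y'\in B_t\cap(y-C_k)$;
2. a dense sequence $(z_n)$ in $S=B_t\cap(y'-C)$;
3. a point $y''\in S$ with $y''-z_n\notin C_k$ for all $n$.

The last choice is possible because $S$ contains a minimal point of $B_t$.

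The face $F=F(y-y')$ has dimension $k$. For $z\in S$, the face $F(y-z)$ contains $F$ and $y'-z$, and has dimension at most $k$. It therefore equals $F$, which gives $S\subseteq y'-F$.

Suppose there is $z\in B_t\cap(y''-C_k)$. Then $z\in S$, so $y''-z\in C_k\cap\operatorname{span}F=\operatorname{ri}F$. All $z_n$ lie in $y'+\operatorname{span}F$. For $z_n$ close to $z$ we obtain $y''-z_n\in\operatorname{ri}F\subseteq C_k$, a contradiction. Thus $y''$ has rank at most $k-1$.

The three choices are made from sections of analytic sets, with parameters $(t,y)$, $(t,y')$ and $(t,y',(z_n))$, respectively. By Theorem 2.3(i) they can be made measurably, and the case distinction is measurable too. Start from $y=f(t,x)$, apply the construction for $k=q,\dots,1$, and lift the result. This defines $\pi$ on $D=A$.

Finally, choose measurable $x_n(t)\in A_t$ whose values $f(t,x_n(t))$ are dense in $B_t$. The maps $t\mapsto\pi(t,x_n(t))$ form a measurable mild solution. □

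## 4 Families without the domination property

In the plane, minimality can be decided from countably many scalar problems.

**Proposition 4.1.** *Let $q\le2$, let $T$ be Polish and let $B\subseteq T\times\mathbb R^q$ be analytic. Then $\{t\mid\operatorname{Min}B_t\ne\emptyset\}$ is measurable. There are measurable maps $y_n:T\to\mathbb R^q$ such that, for $t$ in this set, the points $y_n(t)$ form a dense subset of $\operatorname{Min}B_t$.*

*Proof.* After a linear change of coordinates, and adding a constant coordinate if $q=1$, we have $C=\mathbb R^2_+$. For $i\in\{1,2\}$ and $r\in\mathbb Q$ consider the analytic set

$$J^{ir}=\{(t,z_i)\mid(t,z)\in B,\ z_{3-i}<r\}.$$

The function $\alpha_{ir}(t)=\inf J^{ir}_t\in[-\infty,\infty]$ has analytic strict lower level sets, so it is measurable. Put $\varepsilon_{ir}(t)=1$ if $(t,\alpha_{ir}(t))\in J^{ir}$, and $\varepsilon_{ir}(t)=0$ otherwise. Together these functions define a measurable map $\theta$ from $T$ to a countable power of $[-\infty,\infty]\times\{0,1\}$.

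A point $y\in B_t$ is not minimal if and only if there are $i$ and a rational $r<y_{3-i}$ such that either $\alpha_{ir}(t)<y_i$, or $\alpha_{ir}(t)=y_i$ and $\varepsilon_{ir}(t)=1$. This is a Borel condition on $(\theta(t),y)$. Hence $\operatorname{Min}B_t=H_{(t,\theta(t))}$ for an analytic set $H$, and Theorem 2.3(i) applies. □

**Theorem 4.2.** *For $q\le2$, every Borel family has a measurable improvement. If its members are solvable, it has a measurable mild solution.*

*Proof.* For the first assertion apply Proposition 4.1 to the sets $B_t\cap(f(t,x)-C)$, with parameter $(t,x)$. For the second apply it to $B_t$. In both cases lift the selected values. □

For $q\ge3$ the following configuration becomes possible.

**Definition 4.3.** Let $K$ be a nonempty compact metric space without isolated points. A *comb* is a continuous map $w:K\times[0,1]\to\mathbb R^q$ such that

$$w(u,h)\le w(u',h')\iff u=u'\text{ and }h\le h'.$$

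Every face $F$ of $C$ with $\dim F\ge3$, including $F=C$, admits a comb with range in $-F$. Indeed, $F$ has an exposed ray $\mathbb R_+d=F\cap\ker\lambda$ [12, Corollary 18.7.1]. Choose $v\in\operatorname{span}F\cap\ker\lambda$ linearly independent of $d$. Then $(u,h)\mapsto uv+hd$ is a comb with $K=[0,1]$. Subtracting a large multiple of a point of $\operatorname{ri}F$ moves it into $-F$.

Given a comb, fix continuous injections $\kappa_n:\Omega\to K$, $n\ge1$, with pairwise disjoint ranges, such that every nonempty open set contains infinitely many of the ranges. They are obtained by choosing nowhere dense Cantor sets inductively. For coanalytic $Q\subseteq\Omega\times\Omega$ define

$$B^Q_t=w[K\times(0,1]]\setminus\{w(\kappa_n(u),h)\mid n\ge1,\ u\in Q_t,\ h<1/n\}.$$

**Lemma 4.4.** *The set $B^Q\subseteq\Omega\times\mathbb R^q$ is analytic, its sections are nonempty, and*

$$\operatorname{Min}B^Q_t=\{w(\kappa_n(u),1/n)\mid n\ge1,\ u\in Q_t\}. \tag{3}$$

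*The set $B^Q_t$ is solvable if and only if $Q_t\ne\emptyset$. These statements remain true if a fixed upper bound of the range of $w$ is adjoined to each section.*

*Proof.* We have removed a coanalytic set from a Borel set. Over each point of $K$ the remaining heights form an interval $(0,1]$ or $[1/n,1]$, which gives (3). If $Q_t\neq\emptyset$, the closure of (3) contains $w[K\times\{0\}]$, so $B^Q_t$ is solvable. Otherwise (3) is empty. An upper bound changes neither the minimal points nor solvability. □

**Theorem 4.5.** *For every cone $C$ with $q\ge3$, the following are equivalent.*

*(i) Every Borel family of solvable problems has a measurable mild solution.*

*(ii) Every such family has a measurable selection $x(t)\in\operatorname{Eff}(f_t,A_t)$.*

*(iii) (MΔ) holds.*

*Moreover, (MΔ) holds if every such family has a measurable improvement.*

*Proof.* Clearly (i) implies (ii).

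Assume (ii), and let $E\subseteq\Omega$ be $\mathbf\Delta^1_2$. Represent $E$ and its complement as in (2) by $Q^1$ and $Q^0$, respectively. Put $Q=\{(t,iu)\mid i\in\{0,1\},\ (t,u)\in Q^i\}$, where $iu$ denotes concatenation. Take a comb $w$, an upper bound $y^0$ of its range, and a family with image sections $B^Q_t\cup\{y^0\}$. All members are solvable. By (3), an efficient selection satisfies

$$t\in E\iff f(t,x(t))\in\{w(\kappa_n(1u),1/n)\mid n\ge1,\ u\in\Omega\}.$$

The set on the right is σ-compact, so $E$ is measurable. A measurable improvement of this family, applied to a lift of the constant $y^0$, also gives a measurable efficient selection. This proves the last assertion.

Assume (iii), and consider a family of solvable problems. For $z\in\mathbb Q^q$ let $H^z$ consist of the pairs $(t,x)$ with $x\in\operatorname{Eff}(f_t,A_t)$ such that

$$f(t,x)\in z-\operatorname{int}C\quad\text{or}\quad B_t\cap(z-\operatorname{int}C)=\emptyset.$$

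This set is coanalytic, and solvability makes all its sections nonempty. Kondô's theorem gives a selection $x_z$ defined on all of $T$. Its preimages of Borel sets are $\mathbf\Delta^1_2$, hence measurable. If $y\in B_t$, every rational $z\in y+\operatorname{int}C$ belongs to $f(t,x_z(t))+C$. Letting $z\to y$ shows that the maps $x_z$ form a measurable mild solution. □

The next example shows why Theorem 3.2 is stated for *mild* solutions.

**Example 4.6.** Let $q\ge3$, restrict a comb to a Cantor set $K=\Omega$, and let $E,Q$ be as in (2). The sets

$$B_t=w[\Omega\times\{1\}]\cup w[(\Omega\setminus Q_t)\times\{0\}]$$

are the sections of an analytic set and have the domination property. But $\operatorname{Min}B_t$ meets the open set $\mathbb R^q\setminus w[\Omega\times\{0\}]$ exactly when $t\in E$. If $E$ is not measurable, no sequence of measurable efficient selections has values dense in every $\operatorname{Min}B_t$.

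## 5 A single problem. Part I

For $v\ne0$, the *shadow boundary* of $C$ in direction $v$ is the closed set

$$\operatorname{Sh}(v)=\{c\in C\mid(c+\mathbb Rv)\cap\operatorname{int}C=\emptyset\}.$$

By separation, it is the union of the faces $C\cap\ker\lambda$, where $\lambda\ne0$ is nonnegative on $C$ and $\lambda(v)=0$.

**Definition 5.1.** The cone $C$ is *tame* if $q\le4$ and every shadow boundary contains at most countably many extreme rays of $C$.

**Example 5.2.** Polyhedral cones in $\mathbb R^4$ are tame. So is every cone with $q\le3$: the functionals just described are generated by at most two of them, so $\operatorname{Sh}(v)$ is a union of at most two faces of dimension at most two. The Lorentz cone $\{y\mid y_4\ge\|(y_1,y_2,y_3)\|\}$ is not tame. Its shadow boundary in direction $(1,0,0,0)$ contains all vectors $(0,\cos\varphi,\sin\varphi,1)$.

In the next two lemmas $P\subseteq\mathbb R^q$ satisfies $P=\operatorname{Cl}_+P$. For $y\in\operatorname{bd}P$ put $C(y)=C\cap(y-P)$. Since $P+\operatorname{int}C$ is an open subset of $P$, the set $C(y)$ misses $\operatorname{int}C$. A *rational ball* is an open ball with rational center and radius.

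The first lemma is an order-theoretic relative of a result of Erdős [4] on points that have many nearest points in a closed set.

**Lemma 5.3.** *There is a countable set $N\subseteq\operatorname{bd}P$ such that, for every $y\in\operatorname{bd}P\setminus N$, the set $C(y)$ lies in a shadow boundary.*

*Proof.* Let $N$ be the set of boundary points for which this fails, and let $y\in N$. For each unit vector $v$ there are $c\in C(y)$ and $\tau\ne0$ with $c+\tau v\in\operatorname{int}C$. This relation is stable under small changes of $c$ and $v$. By compactness of the sphere, there are rational balls $U_1,\dots,U_k$, each meeting $C(y)$, and a rational $\eta>0$ with the following property. For every unit vector $v$ there are $i$ and $\tau$ with

$$|\tau|\ge\eta,\qquad U_i+\tau v\subseteq\operatorname{int}C.$$

Suppose that $y,y'\in N$ have the same data $(U_1,\dots,U_k,\eta)$ and that $y'=y+\delta v$, where $\|v\|=1$ and $0<\delta\le\eta$. Choose $i$ and $\tau$ for $v$. Exchanging $y$ with $y'$ and $v$ with $-v$ if necessary, we may assume $\tau>0$. For $c\in U_i\cap C(y)$, convexity gives $c+\delta v\in\operatorname{int}C$. Then

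$$y'=(y-c)+(c+\delta v)\in P+\operatorname{int}C,$$

a contradiction. Points with the same data are thus $\eta$-separated. There are only countably many data, so $N$ is countable. □

A *facet* of a cone $G$ is a face of dimension $\dim G-1$. There are at most countably many facets, since their relative interiors are disjoint open subsets of the relative boundary of $G$.

**Lemma 5.4.** *(i) Let $G$ be a face of $C$, possibly $C$ itself, and let $S$ be any subset of a translate of $\operatorname{span}G$. There is a countable $S_0\subseteq S$ such that $S+\operatorname{ri}F\subseteq S_0+G$ whenever $F=G$ or $F$ is a facet of $G$.*

*(ii) There are at most countably many pairs $(G,\,y+\operatorname{span}G)$ in which $G$ is a facet of $C$, $y\in\operatorname{bd}P$ and $C(y)\cap\operatorname{ri}G\ne\emptyset$.*

*Proof.* (i) For each such $F$ choose a linear functional $\lambda$ vanishing on $F$ such that $G$ coincides with $\{z\in\operatorname{span}G\mid\lambda(z)\ge0\}$ near every point of $\operatorname{ri}F$. For $F=G$ take $\lambda=0$. For every rational ball $U$ meeting $S$, put into $S_0$ a minimizer of $\lambda$ on $S\cap U$, or a minimizing sequence if there is no minimizer.

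Let $s\in S$ and $c\in\operatorname{ri}F$. There are $s'\in S_0$ arbitrarily close to $s$ with $\lambda(s')\le\lambda(s)$. For $s'$ close enough, $c+s-s'\in G$.

(ii) Write $G=C\cap\ker\lambda$ with $\lambda\ge0$ on $C$. Let $c\in C(y)\cap\operatorname{ri}G$ and $z=y-c\in P$. A point $z'\in P$ close to $z$ with $\lambda(z')<\lambda(z)$ would give $y-z'\in\operatorname{int}C$. Hence $\lambda(y)=\lambda(z)=\inf\lambda[P\cap U]$ for some rational ball $U$. This leaves countably many hyperplanes for each $G$. □

**Theorem 5.5.** *A Borel problem has a measurable improvement if $q\le3$. The same holds if $C$ is tame and the problem is solvable.*

*Proof.* In both cases $C$ is tame. Put $B=f[A]$. The set $M=\operatorname{Min}B=B\setminus(B+C_1)$ is a difference of analytic sets, hence measurable. We may assume $M\ne\emptyset$.

It suffices to find countably many measurable maps $g:\mathbb R^q\to\mathbb R^q$, called candidates, such that for every $y\in M+C$ some candidate satisfies

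$$g(y)\in M,\qquad g(y)\le y. \tag{4}$$

Indeed, the sets on which (4) holds are then measurable and have union $M+C$. We take the first successful candidate at $y=f(x)$ and lift its value.

*The candidates.* Apply the preceding lemmas to $P=\operatorname{Cl}_+M$, whose interior is $M+\operatorname{int}C$. Choose a countable set $M_0\subseteq M$ containing

- (a) the set $S_0$ of Lemma 5.4(i) for $G=C$ and $S=M$;
- (b) the set $S_0$ for $G$ and $S=M\cap H$, for each pair $(G,H)$ of Lemma 5.4(ii);
- (c) a point below each element of $N\cap(M+C)$.

Let $R$ consist of the pairs $(y,d)$ such that $y\in\operatorname{bd}P\setminus N$, $d$ is a unit vector in $C\setminus C_2$, and $y-d/n\in P$ for some $n\ge1$. This set is Borel. Each such $d$ spans an extreme ray, so the sections $R_y$ are countable by Lemma 5.3 and tameness. Theorem 2.3(ii) yields Borel maps $d_i:\mathbb R^q\to C\setminus\{0\}$ with $R_y\subseteq\{d_i(y)\mid i\in\mathbb N\}$.

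For each $i,j$, the sets

$$B^{ij}_y=\{(\alpha,\beta)\mid\alpha,\beta<0,\ \ y+\alpha d_i(y)+\beta d_j(y)\in B\}$$

are the sections of an analytic set. By Proposition 4.1 we can choose $(\alpha(y),\beta(y))$ measurably so that it is an $\mathbb R^2_+$-minimal point of $B^{ij}_y$ whenever one exists. Put

$$g_{ij}(y)=y+\alpha(y)d_i(y)+\beta(y)d_j(y).$$

The candidates are the identity, the constants with values in $M_0$, and the maps $g_{ij}$.

*Verification.* Let $y=m+c$ with $m\in M$ and $c\in C$. We may assume $c\ne0$ and $y\notin M_0+C$. By (a) and (c), we have $y\in\operatorname{bd}P\setminus N$, and $F=F(c)$ has dimension at most $q-2\le2$.

Thus $F$ is generated by two extreme unit vectors $d,d'$, which coincide if $\dim F=1$. Write $c=\sigma d+\sigma'd'$ with $\sigma,\sigma'>0$. Both vectors lie in $R_y$, say $d=d_i(y)$ and $d'=d_j(y)$. Since $m$ is minimal in $B$, the pair $(-\sigma,-\sigma')$ is minimal in $B^{ij}_y$. Consequently $z=g_{ij}(y)$ also comes from a minimal pair, and

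$$z\in y-\operatorname{ri}F,\qquad B\cap(z-F)=\{z\}. \tag{5}$$

It remains to show that $z\in M$. If $\dim F=1$, then $m\in z-F$ or $z\in m-F$. In either case $z=m$.

If $\dim F=2$, then $q=4$, so the problem is solvable and $B\subseteq P$. Suppose that $z'\in B$, $z'\le z$ and $z'\ne z$. The face $G=F(y-z')$ contains $F$ and $z-z'$, so $G\ne F$ by (5). As $z'\in P$, we have $y-z'\in C(y)$, and hence $G\neq C$. Therefore $G$ is a facet of $C$, and $F$ is a facet of $G$. With $H=y+\operatorname{span}G$, the pair $(G,H)$ occurs in Lemma 5.4(ii), and $m\in M\cap H$. Now (b) gives $y\in M_0+G$, contrary to our assumption. □

## 6 A single problem. Part II

We show that neither case of Theorem 5.5 can be extended in ZFC. The idea is to place a whole family of combs inside one problem, using

$$\operatorname{Sh}_0(v)=\{c\in\operatorname{Sh}(v)\mid c-\delta v\notin C\text{ for all }\delta>0\}.$$

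This set is Borel, since it suffices to test $\delta=1/n$. It is invariant under positive scaling, and if it contains a sum of two elements of $C$, it contains both. Thus it is a union of faces.

**Lemma 6.1.** *If $C$ is not tame, some set $-\operatorname{Sh}_0(v)$ contains the range of a comb. If $C$ is tame and $q=4$, some set $\operatorname{Sh}_0(v)$ contains a face of dimension at least two.*

*Proof.* Suppose first that some $\operatorname{Sh}(v)$ contains uncountably many extreme rays. Each of them that is not parallel to $v$ lies in $\operatorname{Sh}_0(v)$ or in $\operatorname{Sh}_0(-v)$. So we may assume that $\operatorname{Sh}_0(v)$ contains uncountably many. Their unit generators form an uncountable Borel set, which contains a Cantor set $K$ [8, 13.6]. By extremality, $w(u,h)=(h-2)u$ is a comb.

Now let $q\ge4$ and suppose that all shadow boundaries contain only countably many extreme rays. Choose $v\notin C\cup(-C)$. Every face has the form $F(d_1+\dots+d_k)$ for finitely many of its extreme unit vectors. Hence $\operatorname{Sh}_0(v)$ is a countable union of faces.

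Let $p$ be the quotient map onto $\mathbb R^q/\mathbb Rv$. Since $C\cap\mathbb Rv=\{0\}$, the cone $p[C]$ is closed and pointed, and it has nonempty interior. The fiber in $C$ over a boundary point of $p[C]$ is a compact segment in $\operatorname{Sh}(v)$, possibly a point. Its end point in direction $-v$ lies in $\operatorname{Sh}_0(v)$. So the images of our countably many faces cover $\operatorname{bd}p[C]$, which has positive $(q-2)$-dimensional Hausdorff measure. One of the faces must have dimension at least $q-2$.

For $q=4$ this is the second assertion. For $q\ge5$, the observation after Definition 4.3 gives the comb. □

**Lemma 6.2.** *Let $W\subseteq\operatorname{Sh}_0(v)$ be compact and let $(\eta_n)$ be positive numbers. There is a continuous map $a:\Omega\to\mathbb R^q$ such that, whenever $s,s'$ first differ at place $n$,*

$$\|a(s)-a(s')\|<\eta_n\qquad\text{and}\qquad a(s)-c\not\le a(s')\ \text{ for all }c\in W. \tag{6}$$

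*Proof.* Fix $e\in\operatorname{int}C$. Choose inductively $\delta_n>0$ and then $\varepsilon_n>0$, each at most a third of its predecessor, such that $2\delta_n\|v\|+2\varepsilon_n\|e\|<\eta_n$ and

$$\big(W-[\delta_n/2,\,2\delta_n]\,v+[0,\,2\varepsilon_n]\,e\big)\cap C=\emptyset.$$

This is possible because the compact set $W-[\delta_n/2,2\delta_n]v$ misses $C$. Put $a(s)=\sum_ns_n(\delta_nv-\varepsilon_ne)$.

If $s,s'$ first differ at $n$, then $a(s')-a(s)=\pm(\delta v-\varepsilon e)$ with $\delta_n/2\le\delta\le2\delta_n$ and $0<\varepsilon\le2\varepsilon_n$. Let $c\in W$. By construction $c-\delta v+\varepsilon e\notin C$. Also $c+\delta v-\varepsilon e\notin C$, since otherwise $c+\delta v\in\operatorname{int}C$. □

**Theorem 6.3.** *(i) If $C$ is not tame, then every solvable Borel problem has a measurable improvement if and only if (MΣ) holds.*

*(ii) If $q\ge4$, then every Borel problem has a measurable improvement if and only if (MΣ) holds.*

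*In both cases, measurability of all the corresponding sets $D$ already implies (MΣ).*

*Proof.* Sufficiency is Proposition 2.4. For necessity let $E,Q$ be as in (2). We construct an analytic set $B\subseteq\mathbb R^q$, solvable in case (i), and a continuous map $b:\Omega\to B$ with

$$E=\{t\mid b(t)\in\operatorname{Min}B+C\}. \tag{7}$$

In any Borel problem with image $B$, the set $E$ is then the preimage of $D$ under a measurable lift of $b$. So $E$ is measurable if $D$ is.

(i) Take the comb $w$ of Lemma 6.1 and let $W=\{0\}\cup(-w[K\times[0,1]])$. Take $a$ from Lemma 6.2, identify its domain with $\Omega\times\Omega$, and fix $r_0\in\Omega$. Let $B$ be the union, over all $t\in\Omega$ and $r\ne r_0$, of the pieces

$$a(r_0,t)+(B^Q_t\cup\{0\})\qquad\text{and}\qquad a(r,t)-W.$$

This set is analytic. By (6), points in different pieces are incomparable. So $\operatorname{Min}B$ is the union of the minimal sets of the pieces. The pieces of the second kind are compact, hence have the domination property, and their union is dense in $B$. Thus $B$ is solvable. The point $b(t)=a(r_0,t)$ is the greatest element of its piece, so (3) gives (7).

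(ii) By (i), we may assume that $C$ is tame and $q=4$. Take a face $F\subseteq\operatorname{Sh}_0(v)$ with $\dim F\ge2$. Since $C$ is the closed convex hull of its exposed rays [12, Corollary 18.7.1], there is an exposed ray $\mathbb R_+d=C\cap\ker\lambda$ not contained in $F$. Choose $c_0\in\operatorname{ri}F$ and a small nonzero $v'\in\operatorname{span}F\cap\ker\lambda$ with $c_0+[0,1]v'\subseteq\operatorname{ri}F$. The vectors $v'$ and $d$ are linearly independent, and

$$\sigma v'+hd\in C\iff\sigma=0\text{ and }h\ge0. \tag{8}$$

Fix a continuous injection $\varphi:\Omega\times\Omega\to[0,1]$. Consider the vectors

$$(\varphi(t,u)-\varphi(t',u'))\,v'+hd,$$

where $|h|\le1$, $u,u'\in\Omega$, and $t,t'$ first differ at place $n$. They form a compact set, which by (8) has a positive distance $\eta_n$ from $C$. Apply Lemma 6.2 with these numbers and $W=\{0\}\cup(c_0+[0,1]v')$. Then

$$w(t,u,h)=a(t)-c_0-\varphi(t,u)v'+(h-1)d$$

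is a comb over $\Omega\times\Omega$. Indeed, points with different $t$ are incomparable by the choice of $\eta_n$, and for equal $t$ we use (8). Define the analytic set

$$B=a[\Omega]\cup\{w(t,u,1)\mid t,u\in\Omega\}\cup\{w(t,u,h)\mid(t,u)\notin Q,\ 0<h<1\}.$$

Each $a(t)$ lies above, and differs from, the points $w(t,u,1)$. By (6), it lies below no point of the comb. Hence $\operatorname{Min}B=\{w(t,u,1)\mid(t,u)\in Q\}$. Again by (6), $w(t',u,1)\le a(t)$ holds exactly when $t'=t$. This proves (7) with $b=a$. □

## 7 Linear problems

A linear problem with finitely many variables and constraints has the domination property as soon as it has an efficient point [6, Example 4.4]. With countably many variables and constraints, the phenomena above appear.

Let $\Lambda$ be the set of finite sequences of natural numbers. Write $|s|$ for the length of $s$, and $sn$ for its extension by $n$. Consider the closed bounded convex set

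$$A^*=\Big\{x\in\ell_1(\Lambda)\ \Big|\ x\ge0,\ \ x_\emptyset=1,\ \ x_s=2\sum_nx_{sn}\ \text{ for all }s\Big\}.$$

We use the standard correspondence between flows on a tree and measures on its branches. The points $x\in A^*$ correspond to the Borel probability measures $\mu$ on $\mathbb N^{\mathbb N}$, where the cylinder determined by $s$ has measure $2^{|s|}x_s$.

**Lemma 7.1.** *Every nonempty bounded convex analytic set $B\subseteq\mathbb R^q$ equals $L[A^*]$ for a bounded linear map $L:\ell_1(\Lambda)\to\mathbb R^q$.*

*Proof.* Let $g_0$ map a complete separable metric space $Z_\emptyset$ continuously onto $B$. By the Lindelöf property there are nonempty closed sets $Z_s$ with $Z_s=\bigcup_nZ_{sn}$, such that $Z_s$ and $g_0[Z_s]$ have diameter at most $2^{-|s|}$ for $s\ne\emptyset$. Choose $b_s\in g_0[Z_s]$. The uniform limit $g(\sigma)=\lim_kb_{\sigma|k}$ maps $\mathbb N^{\mathbb N}$ onto $B$. The formula

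$$Lx=x_\emptyset b_\emptyset+\sum_{s,n}2^{|s|+1}x_{sn}(b_{sn}-b_s)$$

defines a bounded linear map. For $x\in A^*$ the sum telescopes to $\int g\,d\mu$. In finite dimension, the mean of an integrable map with values in a convex set belongs to that set. So $L[A^*]\subseteq B$, and Dirac measures give equality. □

**Theorem 7.2.** *Consider bounded linear maps $L=(L',L''):\ell_1(\Lambda)\to\mathbb R^2\times\mathbb R^3$ and the natural ordering cones.*

*(i) (MΣ) holds if and only if every solvable problem "minimize $Lx$ over $A^*$" has a measurable improvement.*

*(ii) (MΔ) holds if and only if every family of solvable problems "minimize $L''x$ subject to $x\in A^*$, $L'x=t$", with $t$ in a compact subset of $\mathbb R^2$, has a measurable efficient selection.*

*Proof.* By Proposition 2.4 and Theorem 4.5, only the "if" parts remain. Let $V$ be the closed unit disc and let $K=\operatorname{Min}V$ be its lower left quarter circle. Identify $\Omega$ with a Cantor subset of $K$. For coanalytic $Q$, apply Lemma 4.4 to the comb $w(u,h)=(u,h)$ and put

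$$B'_t=B^Q_t\cup(\operatorname{int}V\times(0,1]).$$

This set is convex because $V$ is strictly convex. It has the same minimal points as $B^Q_t$, and it is solvable exactly when $Q_t\ne\emptyset$. Now let

$$Z=\{(p,u,h)\in V\times V\times\mathbb R\mid\|p\|-1\le h\le1\},\qquad Z_0=\{(p,u,h)\in Z\mid\|p\|<1\},$$

$$B=Z_0\cup\bigcup_{t\in\Omega}\big(\{t\}\times B'_t\big).$$

The set $B\subseteq Z$ is bounded, analytic and, again by strict convexity of $V$, convex. Lemma 7.1 gives $L$ with $L[A^*]=B$.

(i) A point $(p,u,h)\in Z_0$ lies above $(p,u,\|p\|-1)$. Hence it lies above a minimal point of the compact set $Z$ with negative last coordinate. Such a point belongs to $Z_0$, and therefore to $\operatorname{Min}B$. Since $Z_0$ is dense in $Z$, the set $B$ is solvable.

Because $t\in\operatorname{Min}V$, a point $(t,z)$ is minimal in $B$ exactly when $z$ is minimal in $B'_t$. Moreover, $(0,0,1)\in B'_t$ is an upper bound of $B^Q_t$. Thus (7) holds with $b(t)=(t,0,0,1)$, and we conclude as in Theorem 6.3.

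(ii) For $t\in\Omega$, the problem with constraint $L'x=t$ has image $B'_t$. The argument for (ii) ⇒ (iii) in Theorem 4.5 applies to this family. □

## 8 Final Remarks

The negative results need problems without the usual finite-dimensional regularity. If $X$ is σ-compact, $A$ is closed and $f$ is continuous, then the inefficient feasible pairs $(t,x)$ form an $F_\sigma$ set. Theorem 2.3(i) then gives a measurable improvement for every $q$.

For general Borel data, the two requirements compared in [6] behave quite differently. The domination property gives a full analogue of the scalar selection theorem, with mild solutions in place of minimizers. Solvability alone enters the proof of Theorem 5.5 only in its last paragraph, and Theorem 6.3(ii) shows that it cannot be omitted there.
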